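# On String Stability of Vehicular Platoons with Vehicle-Dependent Communication Ranges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long communication links reduce disturbance propagation in platoons with a constant spacing policy, but they are costly. This note asks whether they can be reserved for a few vehicles. We consider the nonlinear protocol of Wu, Zhang and Dimarogonas, under its slope conditions and with a common control gain, and give each of the $n$ followers its own range $r_i$. The ranges define a tree rooted at the leader. For identical formation maps, we show that some fixed control gain achieves finite-gain $\mathcal L_\infty$ string stability if and only if the depth of this tree and the differences $|r_i-r_{i-1}|$ are bounded uniformly in $n$. Every vehicle then needs a range proportional to its index. For the incremental disturbance gain with zero initial errors, there is a dichotomy. If the common formation map has the form $\alpha x_i+g(x_i)-g(x_{i+1})$, then bounded depth is necessary and sufficient, and a mean range $O(n^\varepsilon)$ suffices for any $\varepsilon>0$, with a control gain depending on $\varepsilon$. For every other admissible map, the mean range must be of order $n$.

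## 1. Introduction

A vehicular platoon is string stable if its spacing errors admit a bound that does not depend on the number of vehicles. Under a constant spacing policy, this depends strongly on how far information travels. Seiler et al. (2004) and Middleton and Braslavsky (2010) proved string instability for classes of linear controllers with limited range. Farnam and Sarlette (2018) obtained an impossibility result that allows nonlinear controllers with local relative measurements. In the other direction, Monteil et al. (2019) gave sufficient conditions for $\mathcal L_\infty$ string stability when every vehicle is coupled to the leader.

Intermediate topologies have mostly been studied for linear protocols. For undirected graphs, Yadlapalli et al. (2006) showed that scalability requires *at least one* vehicle whose number of neighbors grows with the platoon. Zheng et al. (2016) related the stability margin to the tree depth of the topology. Pirani et al. (2016) and Mudhangulla and Anubi (2026) analyzed ranges common to all vehicles.

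The closest work is Wu, Zhang and Dimarogonas (2022), which proposed a nonlinear protocol with a common range $r$. At sufficiently high gain, their bound on the spacing errors contains the factor $\sqrt{\lceil n/r\rceil}$ and a constant that depends implicitly on $n$ and $r$. Here $\lceil n/r\rceil$ is the number of hops from the last vehicle to the leader. With unequal ranges, the number of hops can stay bounded while most links are short (Dinitz et al., 2008). This raises the question studied here: *which assignments of ranges make the protocol string stable, and can a few long links replace a long common range?*

The answer involves the depth $H$ of the communication tree and a second quantity, the *skew* $S$, which measures how differently consecutive vehicles are routed to the leader. Both equal $\lceil n/r\rceil$ for a common range, so that setting cannot distinguish them. With a common control gain $k\ge1$, we prove the following.

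- A gain $k$ proportional to $S$ gives a global, length-independent bound for all admissible formation maps, identical or not. For identical maps, a length-independent linear bound also requires $k$ to be at least proportional to $S$. At fixed $k$, *every* vehicle must then have a range proportional to its index.
- For identical maps and the incremental disturbance gain with zero initial errors, bounded depth can replace bounded skew exactly when the map is linear up to a telescoping term.
- A mixture of two different linear maps, in the worst order, again requires bounded skew.

To our knowledge, these are the first necessary and sufficient conditions on the ranges for this protocol.

Section 2 collects notation and two known results, and Section 3 describes the platoon. Section 4 characterizes string stability. Section 5 proves the dichotomy, and Section 6 compares several range assignments.

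## 2. Preliminaries

For a real or complex vector, $|\cdot|$ is the $\infty$-norm. For a matrix, $\|\cdot\|$ is the induced norm. For a signal, $\|u\|:=\operatorname{ess\,sup}_t|u(t)|$. The matrix measure of a real matrix $F$ is $\mu(F):=\max_i\{F_{ii}+\sum_{j\ne i}|F_{ij}|\}$.

**Proposition 1** (Desoer and Haneda, 1972). *If $\mu(F(t))\le-\eta<0$ for all $t$, then the solutions of $\dot x=F(t)x+u$ satisfy $\|x\|\le|x(0)|+\|u\|/\eta$ on every interval $[0,T]$.*

**Proposition 2** (Dinitz et al., 2008). *Fix an integer $h\ge1$. Every rooted spanning tree of $\{0,\dots,n\}\subset\mathbb R$ with depth at most $h$ has total edge length $\Omega(n^{1+1/h})$.*

Entries of an $n$-vector with index $0$ or $n+1$ are taken to be zero. Let $(Jp)_i:=p_{i-1}$ and $G:=J-I$. Then
$$(Gp)_i=p_{i-1}-p_i,\qquad (G^{-1}x)_i=-\sum_{j\le i}x_j .$$

## 3. Problem formulation

Consider a leader, indexed by $0$, and $n$ followers. Let $x_i$ be the error in the distance between vehicles $i-1$ and $i$, and let $v_i$ be the velocity of vehicle $i$ relative to the leader. The dynamics are
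$$\dot x_i=v_{i-1}-v_i,\qquad \dot v_i=u_i+w_i .$$
Here $u_i$ is the control per unit mass, and $w_i$ is the external disturbance per unit mass minus the leader's acceleration.

Each follower has a $C^1$ formation map $d_i(x_i,x_{i+1})$ with $d_i(0,0)=0$. Fix $0<\eta\le c$. The maps are *admissible* if, everywhere,
$$\partial_2d_i\le0,\qquad \partial_1d_i+\partial_2d_i\ge\eta,\qquad \partial_1d_i\le c. \tag{1}$$
These are the conditions of Wu et al. (2022), except that we also allow $\partial_2d_i=0$. The maps are *identical* if $d_i=\phi(x_i,x_{i+1})$ for a single map $\phi$, with $x_{n+1}=0$.

Any Jacobian $A$ of $d=(d_1,\dots,d_n)^T$, and any average of such Jacobians, is upper bidiagonal and satisfies
$$\mu(-A)\le-\eta,\qquad \|A\|\le2c,\qquad \|(sI+A)^{-1}\|\le1/\eta\quad(s\ge0). \tag{2}$$

A *range profile* assigns to vehicle $i$ a range $r_i\in\{1,\dots,i\}$. Its mean range is $\bar r:=\frac1n\sum_i r_i$. Let $\pi(i):=i-r_i$ and $\pi(0):=0$. We study the protocol
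$$u_i=-k\Big(v_i-v_{\pi(i)}-\sum_{j=\pi(i)+1}^{i}d_j\Big)+\dot d_i,\qquad k\ge1, \tag{3}$$
where $\dot d_i=\partial_1d_i\,\dot x_i+\partial_2d_i\,\dot x_{i+1}$. For a common range, $r_i=\min\{i,r\}$, this is the protocol of Wu et al. (2022) with equal gains.

Define $(Pp)_i:=p_{\pi(i)}$ and $Q:=G(I-P)G^{-1}$. With $z:=v-d$, the closed loop is
$$\dot x=G(z+d),\qquad \dot z=-k(I-P)(z+JG^{-1}d)+w. \tag{4}$$
Its vector field is $C^1$ and globally Lipschitz, so solutions exist for all time.

**Definition 1.** The *overshoot gain* $\Gamma\in[1,\infty]$ is the least constant such that
$$\|x\|\le\Gamma\big(\max\{|x(0)|,|v(0)|\}+\|w\|\big)$$
for all initial conditions and all essentially bounded $w$. A sequence of platoons, one for each $n$, is *finite-gain $\mathcal L_\infty$ string stable* if $\sup_n\Gamma<\infty$.

**Remark 1.** This is the definition of Wu et al. (2022) with linear class-$\mathcal K$ functions, the form obtained in their string stability theorem. For linear maps the two definitions are equivalent.

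**Definition 2.** Let $\pi^l$ be the $l$th iterate of $\pi$. The *depth* and the *skew* of a profile are
$$H:=\min\{l:\pi^l\equiv0\},\qquad S:=\max_{1\le i\le n}\sum_{l\ge0}|\pi^l(i)-\pi^l(i-1)| .$$

Thus $S$ is found by following the routes of two consecutive vehicles to the leader and adding their separations after each hop.

## 4. Main results

We begin with three lemmas. The first lists elementary properties of the skew.

**Lemma 1.**

1. *A common range $r$ has $H=S=\lceil n/r\rceil$.*
2. *Let $\ell:=\max_i|\pi(i)-\pi(i-1)|$. Then $\max\{H,1+\ell\}\le S\le1+\ell+\dots+\ell^{H-1}$.*
3. *Every vehicle satisfies $r_i\ge i/S$. In particular, $\bar r\ge(n+1)/(2S)$.*

*Proof.* For a common range, $\pi^l(i)-\pi^l(i-1)$ equals $1$ if $lr<i$ and $0$ otherwise. This gives item 1.

Let $i$ be the first vehicle with $\pi^{H-1}(i)>0$. The routes of $i$ and $i-1$ differ at step $H-1$, hence at every earlier step, so $S\ge H$. The terms $l=0,1$ give $S\ge1+\ell$. The upper bound holds because $\pi^l$ is $\ell^l$-Lipschitz.

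Finally, $F(i):=\sum_{l\ge0}\pi^l(i)$ is $S$-Lipschitz, so $i=F(i)-F(\pi(i))\le Sr_i$. $\square$

The second lemma links $H$ and $S$ to the matrices of the closed loop.

**Lemma 2.** *Let $\lambda\in\mathbb C\setminus\{-1\}$ and $\theta:=1/(1+\lambda)$.*

1. *$\|(I-P)^{-1}\|=H$, and $\max_i\sum_j\int_0^\infty|(e^{-tQ})_{ij}|\,dt=S$.*
2. *If $\lambda>0$, then $\|(Q+\lambda I)^{-1}\|\ge e^{-\lambda H}S$.*
3. *If $|\theta|\ge1$, then $\|\lambda(Q+\lambda I)^{-1}\|\ge(|\theta|-1)S$ and $\|(Q+\lambda I)^{-1}G\|\ge|\theta|^H$.*

*Proof.* Row $i$ of $(I-P)^{-1}=\sum_lP^l$ is the indicator of the followers on the route of $i$. This gives the first identity.

Let $N:=I-Q=GPG^{-1}$ and $h_{ij}:=\#\{l\ge0:\pi^l(i)\ge j\}$ for $j\ge1$. Since
$$(N^lx)_i=\sum_{j\le\pi^l(i)}x_j-\sum_{j\le\pi^l(i-1)}x_j,$$
we have
$$(N^l)_{ij}=\mathbf 1[l<h_{ij}]-\mathbf 1[l<h_{i-1,j}]. \tag{5}$$
For fixed $(i,j)$, the nonzero values of (5) all have the same sign. Summing their moduli in either order gives
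$$S=\max_i\sum_{l,j}|(N^l)_{ij}|=\max_i\sum_j|h_{ij}-h_{i-1,j}|. \tag{6}$$
Now
$$e^{-tQ}=\sum_{l<H}\frac{e^{-t}t^l}{l!}N^l,\qquad (Q+\lambda I)^{-1}=\sum_{l<H}\theta^{l+1}N^l .$$
No cancellation occurs in these sums when the coefficients are positive. In the first sum each coefficient has integral $1$. In the second, for $\lambda>0$, each is at least $e^{-\lambda H}$. This proves items 1 and 2.

By (5) and $\lambda\theta=1-\theta$, the $(i,j)$ entry of $\lambda(Q+\lambda I)^{-1}$ is $\theta^{h_{i-1,j}}-\theta^{h_{ij}}$. For $|\theta|\ge1$ its modulus is at least $(|\theta|-1)|h_{ij}-h_{i-1,j}|$, and (6) gives the first bound in item 3.

For the second bound, write $(Q+\lambda I)^{-1}G=GW$ with $W:=\sum_l\theta^{l+1}P^l$. Row $i$ of $W$ has absolute sum $\sum_{l=1}^{h_{i1}}|\theta|^l$. At the first $i$ with $h_{i1}=H$, this exceeds the absolute sum of row $i-1$ by at least $|\theta|^H$, where row $0$ is zero. The triangle inequality completes the proof. $\square$

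The third lemma converts gain bounds into resolvent bounds. It also covers the following gain, which is the subject of Section 5.

**Definition 3.** The *incremental disturbance gain* $\Lambda\in[0,\infty]$ is the least constant such that $\|x-\tilde x\|\le\Lambda\|w-\tilde w\|$ for any two solutions with zero initial errors and essentially bounded disturbances $w,\tilde w$. We write $\bar\Lambda:=\max\{1,\Lambda\}$.

For linear maps, $\Lambda$ is the ordinary $\mathcal L_\infty$ gain from $w$ to $x$.

**Lemma 3.** *Let $A$ be the Jacobian of $d$ at $x^*\in\mathbb R^n$, let $\operatorname{Re}s>0$, and define*
$$Z:=s^2I+kQ(sI+A)-sGA .$$

1. *If $\Lambda<\infty$, then $Z$ is invertible and $\|Z^{-1}G\|\le\Lambda$.*
2. *If $\Gamma<\infty$ and $x^*=0$, then $Z$ is invertible, $\|Z^{-1}G\|\le\Gamma$, and $\|I-kZ^{-1}QA\|\le\Gamma|s|/\operatorname{Re}s$.*

*Proof.* The disturbance enters every velocity equation. Hence a bounded $w^*$ steers the platoon from zero errors to $(x,v)=(x^*,0)$ in unit time and holds it there. Compare $w^*$ with $w^*+\varepsilon w$, where $w$ vanishes on $[0,1]$, and let $\varepsilon\to0$ on compact time intervals. Since (4) is $C^1$, its linearization
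$$\ddot x+kQ(\dot x+Ax)-GA\dot x=Gw \tag{7}$$
has $\mathcal L_\infty$ gain at most $\Lambda$.

The impulse response $K$ of (7) therefore satisfies $\max_i\sum_j\int_0^\infty|K_{ij}|\,dt\le\Lambda$. Its Laplace transform $\hat K$ is analytic, with $\|\hat K\|\le\Lambda$, for $\operatorname{Re}s>0$. The identity $Z\hat K=G$ holds for large $\operatorname{Re}s$, and so throughout this half-plane. As $G$ is invertible, item 1 follows.

For item 2, linearize about the zero solution in the same way. The response of (7) with $w=0$ and $\dot x(0)=0$ has the form $\Phi(t)x(0)$, where $\|\Phi(t)\|\le\Gamma$. Thus $\|\hat\Phi\|\le\Gamma/\operatorname{Re}s$. Transforming (7) gives $Z\hat\Phi=sI+kQ-GA$, that is, $s\hat\Phi=I-kZ^{-1}QA$. $\square$

We can now show that a control gain proportional to the skew is sufficient.

**Theorem 1.** *Let the maps $d_i$ be admissible, not necessarily identical, and let $k\ge12c^2S/\eta$. Then any two solutions satisfy*
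$$\|x-\tilde x\|\le5|x(0)-\tilde x(0)|+\frac2c|v(0)-\tilde v(0)|+\frac{5H}{\eta k}\|w-\tilde w\| .$$
*In particular, $\Gamma$ and $\Lambda$ are bounded in terms of $\eta$ and $c$ alone.*

*Proof.* In this proof $x,v,z,d,w$ denote differences between the two solutions. Then (4) holds with $d=A(t)x$, where $A(t)$ satisfies (2). Signal norms are taken on an arbitrary interval $[0,T]$, so they are finite.

We remove the fast variable from the slow equation by a standard change of coordinates (Kokotović et al., 1986). Let
$$y:=\tfrac1k(I-P)^{-1}z,\qquad \omega:=\tfrac1k(I-P)^{-1}w,\qquad \bar x:=x+Gy .$$
Lemma 2 gives $\|\omega\|\le H\|w\|/k$, and (4) becomes
$$\dot{\bar x}=-d+G\omega,\qquad \dot y=-k(I-P)y-JG^{-1}d+\omega. \tag{8}$$
Write $d=A\bar x-AGy$ and apply Proposition 1. Since $\eta\le c$,
$$\|x\|\le|\bar x(0)|+\frac{3c}{\eta}\|Gy\|+\frac2\eta\|\omega\|. \tag{9}$$

The variable $Gy$ satisfies $\frac{d}{dt}Gy=-kQ\,Gy-Jd+G\omega$. Because $Gy(0)=\frac1kQ^{-1}Gz(0)$, its free response is $\int_t^\infty e^{-k\tau Q}\,d\tau\,Gz(0)$. Item 1 of Lemma 2 now yields
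$$|Gy(0)|\le\frac{2S}{k}|z(0)|,\qquad \|Gy\|\le\frac{2S}k\big(|z(0)|+c\|x\|+\|\omega\|\big).$$
Substitute these bounds in (9) and use $S/k\le\eta/(12c^2)$. The coefficient of $\|x\|$ on the right is at most $1/2$, so
$$\|x\|\le2|x(0)|+\frac4{3c}|z(0)|+\frac5\eta\|\omega\| .$$
The stated bound follows from $|z(0)|\le|v(0)|+2c|x(0)|$. The last assertion follows from $H\le S$, comparing with the zero solution in the case of $\Gamma$. $\square$

The converse holds for each choice of identical maps, and for every value of $k\ge1$.

**Theorem 2.** *There is $C=C(\eta,c)$ such that, for identical admissible maps and any profile,*
$$S\le Ck\,\Gamma^3,\qquad H\le Ck\,\bar\Lambda^2\log(2k\bar\Lambda). \tag{10}$$

*Proof.* Let $B:=\Gamma$ for the first inequality and $B:=\bar\Lambda$ for the second. We may assume $B<\infty$. The Jacobian at the origin is $A=\alpha I+b(I-J^T)$, with $\alpha\in[\eta,c]$ and $b\in[0,c]$. Set
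$$\rho:=\frac1B\min\Big\{\frac14,\frac\eta4,\frac1{8c}\Big\},\qquad s:=\rho\,\frac{1+\mathrm i\sqrt3}{2},\qquad \lambda:=\frac{s^2}{k(s+\alpha)} .$$
Then $\rho^2/(2ck)\le|\lambda|\le\rho/k\le1/4$. The argument of $s+\alpha$ lies between $0^\circ$ and $15^\circ$, so that of $\lambda$ lies between $105^\circ$ and $120^\circ$. Hence $\operatorname{Re}\lambda\le-|\lambda|/4$ and $|1+\lambda|^2\le1-|\lambda|/4$. Therefore
$$|\theta|\ge\exp\Big(\frac{\rho^2}{16ck}\Big). \tag{11}$$

Direct expansion gives
$$k(Q+\lambda I)(sI+A)=Z+GE,\qquad E:=sA+k\lambda b\,G^{-1}(I-J^T).$$
Since $(G^{-1}(I-J^T)x)_i=x_{i+1}-x_1$, we have $\|E\|\le4c\rho\le1/(2B)$. Lemma 3 then gives $\|Z^{-1}GE\|\le1/2$, and
$$(Q+\lambda I)^{-1}=k(sI+A)(I+Z^{-1}GE)^{-1}Z^{-1}.$$
Consequently, for every matrix $X$,
$$\|(Q+\lambda I)^{-1}X\|\le6ck\,\|Z^{-1}X\|. \tag{12}$$

For $B=\Gamma$, take $X=Q$. Lemma 3 and (2) give $k\|Z^{-1}Q\|\le(1+2\Gamma)/\eta$. By item 3 of Lemma 2 and the identity $\lambda(Q+\lambda I)^{-1}=I-(Q+\lambda I)^{-1}Q$,
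$$\frac{\rho^2S}{16ck}\le(|\theta|-1)S\le1+\frac{6c}{\eta}(1+2\Gamma).$$
This is the first inequality.

For $B=\bar\Lambda$, take $X=G$. Lemmas 2 and 3 give $|\theta|^H\le6ck\bar\Lambda$, and (11) gives the second inequality. $\square$

**Corollary 1.** *Fix an admissible map $\phi$, used by all vehicles, and one profile for each $n$. The following are equivalent.*

1. *The platoons are finite-gain $\mathcal L_\infty$ string stable for some fixed $k\ge1$.*
2. *The skew is bounded in $n$.*
3. *Both $H$ and $\max_{i\ge2}|r_i-r_{i-1}|$ are bounded in $n$.*

*Moreover, every vehicle satisfies $r_i\ge i/(Ck\Gamma^3)$.*

*Proof.* Combine Theorems 1 and 2 with Lemma 1, noting that $\pi(i)-\pi(i-1)=1-(r_i-r_{i-1})$ for $i\ge2$. $\square$

**Remark 2.** By Lemma 1, the common range $\lceil2\bar r\rceil$ has skew no larger than that of any profile with mean range $\bar r$. For a prescribed skew, redistributing the ranges therefore saves at most a factor of two, up to rounding.

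## 5. A dichotomy for the incremental disturbance gain

Definition 1 allows initial spacing errors of equal sign, which add up to a position error of order $n$. One may hope that sparse long links suffice when the platoon starts in formation. Whether they do depends on the formation map.

**Definition 4.** An admissible map $\phi$ is *telescoping* if
$$\phi(\xi,\xi')=\alpha\xi+g(\xi)-g(\xi')$$
for a constant $\alpha$ and a $C^1$ function $g$.

By (1), such a map has $\alpha\in[\eta,c]$ and $0\le g'\le c$. Every admissible linear map is telescoping.

**Theorem 3.** *Consider any profile.*

*(a) If all vehicles use the same telescoping map and $k\ge52c^2H/\eta$, then $\Lambda\le5H/(\eta k)$.*

*(b) If all vehicles use the same admissible map $\phi$ and it is not telescoping, then*
$$S\le C(k\bar\Lambda)^4, \tag{13}$$
*where $C$ depends only on $\phi$, $\eta$ and $c$.*

*(c) Fix two distinct admissible linear maps, and let $\Lambda$ now denote the largest disturbance gain over all assignments of these maps to the vehicles. Then (13) holds, with $C$ depending only on the two maps, $\eta$ and $c$.*

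*Proof of (a).* We use the notation of the proof of Theorem 1, with zero initial conditions. Equations (8) and (9) hold for every $k$. The terms involving $g$ cancel in partial sums, so
$$G^{-1}d=\alpha G^{-1}x+\gamma,\qquad |\gamma|\le2c|x| .$$
Let $\bar p:=G^{-1}\bar x=G^{-1}x+y$. By (8),
$$\dot{\bar p}=-\alpha\bar p+\alpha y-\gamma+\omega .$$
Thus $\alpha\|\bar p\|\le\alpha\|y\|+\|\gamma\|+\|\omega\|$, and hence
$$\|G^{-1}d\|\le2c\|y\|+4c\|x\|+\|\omega\| .$$
Also, (9) gives $\eta\|x\|\le6c\|y\|+2\|\omega\|$.

The matrix $e^{-kt(I-P)}$ is nonnegative and its integral has norm $H/k$. The second equation in (8) therefore yields
$$\|y\|\le\frac Hk\big(\|G^{-1}d\|+\|\omega\|\big)\le\frac{H}{k\eta}\big(26c^2\|y\|+10c\|\omega\|\big).$$
The assumption on $k$ gives $\|y\|\le5\|\omega\|/(13c)$. It follows that $\eta\|x\|\le5\|\omega\|\le5H\|w\|/k$. $\square$

*Proof of (b).* Assuming that $S$ is large, we construct an equilibrium and a test vector that violate Lemma 3. As in relaxation arguments in control, we switch between finitely many patterns to reproduce a prescribed average. We may assume $\Lambda<\infty$. Constants $C,C_1,C_2$ depend only on $\phi,\eta,c$.

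*Step 1: a periodic pattern.* Consider
$$\psi(\xi_0,\xi_1,\xi_2):=\partial_2\phi(\xi_0,\xi_1)+\partial_1\phi(\xi_1,\xi_2).$$
If $\psi$ were a constant $\alpha$, then $\partial_2\phi(\xi_0,\xi_1)=-g'(\xi_1)$ for some $g$, and $\partial_1\phi(\xi_1,\xi_2)=\alpha+g'(\xi_1)$. Then $\phi$ would be telescoping. So $\psi$ takes different values on two triples.

Concatenate these triples and extend them to a $6$-periodic sequence $(\chi_j)_{j\in\mathbb Z}$. Let
$$a_j:=\partial_1\phi(\chi_j,\chi_{j+1}),\qquad b_j:=-\partial_2\phi(\chi_j,\chi_{j+1}).$$
Then $a_j-b_{j-1}$ is not constant in $j$. For $s\in[0,1]$, consider the recursion
$$(s+a_j)\beta_j-b_{j-1}\beta_{j-1}=1. \tag{14}$$
Its map over one period is affine, with positive intercept and slope $\prod_{j=1}^6b_j/(s+a_j)\in[0,1)$. Hence (14) has a unique $6$-periodic solution, which is positive and continuous in $s$. This solution is not constant in $j$, since otherwise $a_j-b_{j-1}$ would be constant. By compactness, there is $\kappa>0$ such that, for all $s\in[0,1]$,
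$$0<\beta_j\le1/\kappa,\qquad \sum_{j=1}^6|\beta_{j+1}-\beta_j|\ge12\kappa. \tag{15}$$
Let $\bar\beta$ be the mean of $\beta_j$ over a period.

*Step 2: a large vector.* For a constant $M\ge2$ to be chosen, set
$$U:=k\bar\Lambda,\qquad R:=MU,\qquad s:=\frac{\sqrt k}{R},\qquad \lambda:=\frac{\bar\beta}{R^2},$$
where $\bar\beta$ is evaluated at this $s$. If $M$ exceeds a suitable constant, then
$$s\le\min\{1,1/(4c\bar\Lambda)\},\qquad \lambda H\le\log(2U),$$
where the second inequality uses the depth bound in (10). Item 2 of Lemma 2 gives $\|(Q+\lambda I)^{-1}\|\ge S/(2U)$.

Suppose that
$$S>2UR^3/\kappa. \tag{16}$$
Then there is $\nu\in\mathbb R^n$ with $|\nu|\le\kappa$ such that $e:=-R^{-2}(Q+\lambda I)^{-1}\nu$ has $|e|=R$. By construction,
$$kQe=-s^2(\bar\beta e+\nu). \tag{17}$$

*Step 3: choice of the equilibrium.* Given $x^*,q\in\mathbb R^n$ with $|q|\le1$, let $A$ be the Jacobian at $x^*$. Define $\zeta$ and $f$ by
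$$(sI+A)\zeta=e+Gq,\qquad f:=\zeta-\bar\beta e-\nu. \tag{18}$$
By (2), $|\zeta|\le CR$ and $|f|\le CR$ for every such choice. We claim that $x^*$ and $q$ can be chosen so that
$$|G^{-1}f|\le CR^2. \tag{19}$$

Starting from the tail, divide the indices into blocks of length $L$, a multiple of $6$ specified below. On the fewer than $L$ indices left at the head, set $x_j^*=q_j=0$. For a block $\mathcal B=\{m+1,\dots,m+L\}$, choose a shift $\tau\in\{0,\dots,5\}$ and a sign $\sigma\in\{-1,1\}$. Set
$$x_j^*:=\chi_{j+\tau}\quad(j\in\mathcal B),\qquad q_j:=\sigma\operatorname{sgn}(\beta_{j+\tau+1}-\beta_{j+\tau})\quad(m<j<m+L),$$
and $q_{m+L}:=0$. Note that $q_m=0$ as well.

Multiply row $j$ of the first equation in (18) by $\beta_{j+\tau}$ and sum over $\mathcal B$. On the left, (14) shows that $\zeta_j$ has coefficient $1$ for $m+1<j<m+L$. The left side thus differs from $\sum_{\mathcal B}\zeta_j$ by at most $CR$. On the right, summation by parts and (15) give
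$$\sigma\sum_{j\in\mathcal B}\beta_{j+\tau}(Gq)_j=\sum_{m<j<m+L}|\beta_{j+\tau+1}-\beta_{j+\tau}|\ge2\kappa L-\frac1\kappa .$$
Since $|\nu|\le\kappa$, we obtain
$$\sigma\sum_{j\in\mathcal B}f_j\ge\sigma\sum_{j\in\mathcal B}(\beta_{j+\tau}-\bar\beta)e_j+\kappa L-C_1R, \tag{20}$$
with $C_1$ independent of $L$. Let $L$ be the least multiple of $6$ that is at least $C_1R/\kappa$. The first term on the right of (20) averages to zero over $\tau$. So, for either sign $\sigma$, some shift gives $\sigma\sum_{\mathcal B}f_j\ge0$.

Because $A$ is upper bidiagonal and $q_m=0$, the values of $f$ on a block do not depend on the choices made nearer to the head. We can therefore treat the blocks from tail to head. For each block, take $\sigma$ opposite in sign to the sum of $f$ over the blocks already treated, with either sign if that sum is zero, and choose $\tau$ as above.

The sum of $|f_j|$ over a block, or over the remaining head indices, is at most $CRL$. The sign rule keeps the accumulated sum within the same bound at the end of each block. Hence all tail sums of $f$ are $O(RL)$. Each entry of $G^{-1}f$ is a difference of two tail sums, and $L\le CR$. This proves (19).

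*Step 4: contradiction.* Equations (17) and (18) give
$$G^{-1}Z\zeta=s^2G^{-1}f+k(I-P)q-sA\zeta .$$
By Lemma 3, (19) and $s^2R^2=k$,
$$|\zeta|\le\bar\Lambda\big(Ck+2k+2cs|\zeta|\big).$$
Since $2cs\bar\Lambda\le1/2$, we get $|\zeta|\le C_2U$, with $C_2$ independent of $M$. On the other hand, (18) gives
$$(1+2c)|\zeta|\ge R-2\ge(M-2)U .$$
For $M>2+(1+2c)C_2$ this is a contradiction. Thus (16) is false, and $S\le2M^3U^4/\kappa$. $\square$

*Proof of (c).* Write the two maps as $a\xi-b\xi'$ and $a'\xi-b'\xi'$. In Step 1, let a period consist of three vehicles of the first type followed by three of the second. The numbers $a_j-b_{j-1}$ include $a-b$, $a'-b$ and $a-b'$, which are not all equal.

The depth bound needed in Step 2 follows from Theorem 2, applied to the assignment that uses only one type. In Step 3, choose the types of the vehicles instead of the values $x^*_j$, using the first type at the head. Lemma 3 applies to every assignment, so the rest of the proof is unchanged. $\square$

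**Corollary 2.** *Fix an admissible map $\phi$, used by all vehicles. Call a sequence of profiles scalable if $\sup_n\Lambda<\infty$ for some fixed $k\ge1$.*

1. *If $\phi$ is telescoping, a sequence is scalable if and only if its depth is bounded. For every $\varepsilon>0$ there is a scalable sequence with $\bar r=O(n^\varepsilon)$, and there is none with $\bar r=n^{o(1)}$.*
2. *Otherwise, a sequence is scalable if and only if its skew is bounded. Every scalable sequence has $r_i\ge\delta i$ for some $\delta>0$ and all $i,n$. In particular, $\bar r=\Theta(n)$.*

*Proof.* The first equivalence follows from Theorems 2 and 3(a), and the second from Theorems 1 and 3(b). The lower bounds on the ranges follow from Proposition 2 and Lemma 1, respectively.

For the construction, fix an integer $h\ge1/\varepsilon$ and let $m:=\lfloor n^{1/h}\rfloor+1$. Obtain $\pi(i)$ by setting the lowest nonzero base-$m$ digit of $i$ to zero. This is a classical tree, whose binary version appears in Fenwick (1994). As $m^h>n$, we have $H\le h$. At most $n/m^l$ indices have their lowest nonzero digit in position $l$, and each has $r_i\le(m-1)m^l$. Therefore $\bar r\le h(m-1)\le hn^{1/h}$. $\square$

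**Remark 3.** The simulations of Wu et al. (2022) use
$$\phi(\xi,\xi')=0.5\tanh\big(0.18(\xi-\xi')\big)+0.1\,\xi .$$
Its mixed second derivative does not vanish identically, so it is not telescoping. Scalability for this map requires a mean range of order $n$, whereas $O(n^\varepsilon)$ suffices for its linearization at the origin.

## 6. Numerical illustration

The table compares six profiles for $n=1023$. Its entries follow from Definition 2 and Lemma 1, with $\bar r$ rounded to two decimals.

| Profile | $\bar r$ | $H$ | $S$ |
|---|---|---|---|
| Common range $5$ | 4.99 | 205 | 205 |
| $r_i$ = largest power of $2$ dividing $i$ | 5.00 | 10 | at least 1023 |
| $r_i=i$ | 512.00 | 1 | 1 |
| $r_i=i$, except $r_n=1$ | 511.00 | 2 | 1023 |
| $r_i=1$ | 1.00 | 1023 | 1023 |
| $r_i=1$, except $r_n=n$ | 2.00 | 1022 | 521732 |

The first two rows have almost the same mean range, but depth and skew rank them in opposite orders. The middle rows show that one short-range vehicle can raise the skew from $1$ to $n$. The last two show that lengthening a single link can also increase the skew, here from $n$ to about $n^2/2$.

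## 7. Conclusions

For protocol (3) with identical admissible maps, some fixed control gain achieves finite-gain $\mathcal L_\infty$ string stability exactly when the skew is bounded. A few long links therefore cannot replace a long common range. For the incremental disturbance gain with zero initial errors, they can do so exactly when the formation map is telescoping. This saving is lost, in the worst vehicle order, under any fixed mismatch between two linear maps.

The analysis assumes a common control gain and no communication delays. The necessary conditions do not cover an individual assignment of non-identical maps, or nonlinear class-$\mathcal K$ bounds for nonlinear maps. The exponents in (10) and (13) are not claimed to be optimal.
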